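# A Short Proof of Consistent Variable Selection in Multi-Group Sparse Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article revisits the theorem of Gaynanova and Kolar [5] on exact variable selection by multi-group sparse discriminant analysis. We give a short proof in which one Gaussian conditioning argument treats both the relevant and the irrelevant variables, and no distribution theory for inverse Wishart matrices is needed. The statement printed in [5] is false with absolute constants, so we prove a corrected version. It has explicit numerical constants, and its hypotheses are no stronger, up to constants, than those used by the original argument. The printed statement follows once its constants may depend on bounds for three model quantities. Counterexamples show that none of the three bounds can be dropped.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations in $\mathbb R^p\times\{1,\dots,G\}$ with $P(Y_i=g)=\pi_g>0$ and $X_i\mid Y_i=g\sim\mathcal N(\mu_g,\Sigma)$. The optimal classification rule uses $s$ of the $p$ variables. We want to identify these variables when $p$ may far exceed $n$.

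For two groups, Mai, Zou and Yuan [8] proposed a lasso estimator, and Kolar and Liu [6] showed that it can succeed with $n$ of order $s\log p$. Gaynanova, Booth and Wells [4] introduced its multi-group extension, MGSDA. Their selection guarantee requires $s^2\log(ps)=o(n)$, as does the guarantee for the related estimator of [7]. Gaynanova and Kolar [5, Theorem 2] stated a guarantee for MGSDA under a sample size condition of order $s\log p$, and we know of no other proof at this scaling. The later work [3] concerns prediction and estimation error.

The argument of [5] splits the dual variable into five terms. It also uses the multivariate $t$ law of blocks of an inverse Wishart matrix, noncentral $\chi^2$ bounds and sub-Gaussian covariance estimation. We replace these steps by one observation. Whether or not variable $j$ is relevant, its within-group residual on the *other* relevant variables is a Gaussian vector $\zeta_j$ independent of them. A selection error at $j$ forces $F^\top\zeta_j$ to be large, for a matrix $F$ computed from those other variables. It remains to bound $\|F\|_F$ up to a constant factor, which takes only the standard estimate for the extreme singular values of a Gaussian matrix.

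Several ingredients are borrowed. The primal-dual witness method, the conditioning for irrelevant variables and the orthogonal splitting of the residual come from Wainwright [10] and Obozinski, Wainwright and Jordan [9]. The first two are also used in [5, 6]. Least squares forms of the estimator appear in [8, 3], and the closed form of the oracle solution is in [5]. Leaving out one variable is a familiar device for the lasso; see, for example, [1]. We do not rely on any theorem of these papers.

Notation is set in §2, and §3 treats the population problem. In §4 we state the results and compare them with [5]. Counterexamples are in §5, a discussion in §6, and the proofs in §7. Our references to [5] are to the arXiv text of November 2014, which we have not compared with the journal version.

## 2 Preliminaries

For a matrix $M$, we write $\|M\|_2$ and $\|M\|_F$ for the operator and Frobenius norms. The largest $\ell_1$ norm of a row is $\|M\|_\infty$, and the largest $\ell_2$ norm of a row is $\|M\|_{\infty,2}$. Put $k=G-1$ and $m=n-G$. Group $g$ has size $n_g=n\widehat\pi_g$ and sample mean $\bar X_g$. A sample with an empty group counts as a failure.

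For a positive probability vector $w$, let $w_{\le r}=w_1+\dots+w_r$, and let $C(w)$ be the $G\times k$ matrix with $r$th column
$$\sqrt{\frac{w_{r+1}}{w_{\le r}\,w_{\le r+1}}}\ \sum_{g\le r}w_g(e_g-e_{r+1}).$$
With $\mu=[\mu_1,\dots,\mu_G]$, define the mean contrasts
$$\Delta=\mu C(\pi),\qquad \bar\Delta=\mu C(\widehat\pi),\qquad D=[\bar X_1,\dots,\bar X_G]\,C(\widehat\pi).$$
The set $A$ of relevant variables indexes the nonzero rows of $\Psi=\Sigma^{-1}\Delta$, and $\Psi_{\min}$ is the smallest $\ell_2$ norm of these rows. We assume $\Sigma\succ0$, $1\le s=|A|<p$ and $n\ge16$. Write
$$Q=\Delta_A^\top\Sigma_{AA}^{-1}\Delta_A,\qquad T=\Sigma_{AA}+\Delta_A\Delta_A^\top,\qquad \Gamma=\Sigma_{A^cA}\Sigma_{AA}^{-1},$$
$$\delta=\|Q\|_2,\qquad \rho=\operatorname{Tr}\{(I+Q)^{-1}\},\qquad \tau=\|T^{-1}\|_2,\qquad \omega=\max_{j\in A}(\Sigma_{AA}^{-1})_{jj},$$
$$\sigma^2=\max_{j\notin A}\sigma_{jj\cdot A},\qquad L=\log((p-s)\log n),\qquad \ell=\log(s\log n),$$
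where $\sigma_{jj\cdot A}=\Sigma_{jj}-\Sigma_{jA}\Sigma_{AA}^{-1}\Sigma_{Aj}$. Since $\Sigma_{AA}\preceq T\preceq(1+\delta)\Sigma_{AA}$ and $L\ge1$,
$$\tau\vee\omega\le\|\Sigma_{AA}^{-1}\|_2\le(1+\delta)\tau,\qquad \frac k{1+\delta}\le\rho\le k,\qquad \ell\le sL.\tag{2.1}$$

Let $W$ be the pooled within-group covariance matrix, with divisor $m$. The MGSDA estimator $\widehat V$ minimizes
$$\tfrac12\operatorname{Tr}(V^\top WV)+\tfrac12\|D^\top V-I\|_F^2+\lambda\sum_{i}\|v_i\|_2\tag{2.2}$$
over $p\times k$ matrices $V$ with rows $v_i^\top$. Its set of nonzero rows is $\widehat A$.

Take $n_g-1$ orthonormal contrasts of the observations in each group, divide them by $\sqrt m$, and stack them as the rows of $U\in\mathbb R^{m\times p}$. Then $W=U^\top U$, and the quadratic part of (2.2) equals $\frac12\|\mathbf Y-\mathbf XV\|_F^2$, where
$$\mathbf X=\begin{pmatrix}U\\ D^\top\end{pmatrix},\qquad \mathbf Y=\begin{pmatrix}0\\ I_k\end{pmatrix}.$$
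Subscripts on $\mathbf X$ and $U$ select columns. Subscripts on $D$, $\Delta$, $\bar\Delta$ and $\Psi$ select rows.

The *oracle solution* $\widetilde V\in\mathbb R^{s\times k}$ minimizes (2.2) using only the variables in $A$. Its residual $R=\mathbf Y-\mathbf X_A\widetilde V$ satisfies
$$\mathbf X_A^\top R=\lambda S,\tag{2.3}$$
where $S$ is a subgradient of the penalty at $\widetilde V$. In particular $\|S\|_{\infty,2}\le1$ and $\|S\|_F\le\sqrt s$.

When $m\ge s$, the matrix $W_{AA}$ is almost surely invertible. Put $\widehat T=\mathbf X_A^\top\mathbf X_A=W_{AA}+D_AD_A^\top$ and $\widehat Q=D_A^\top W_{AA}^{-1}D_A$. The identity $\widehat TW_{AA}^{-1}D_A=D_A(I+\widehat Q)$ gives
$$\widetilde V=\widehat T^{-1}(D_A-\lambda S)=W_{AA}^{-1}D_A(I+\widehat Q)^{-1}-\lambda\widehat T^{-1}S,\tag{2.4}$$
$$\min_x\|\mathbf Yy-\mathbf X_Ax\|_2^2=y^\top(I-D_A^\top\widehat T^{-1}D_A)y=y^\top(I+\widehat Q)^{-1}y.\tag{2.5}$$

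## 3 Selection in the Population Problem

Replace $(W,D)$ by $(\Sigma,\Delta)$ in the oracle problem, and call the solution and its subgradient $V^*$ and $S^*$. As in (2.4), $V^*=\Theta-\lambda T^{-1}S^*$ with $\Theta=T^{-1}\Delta_A=\Psi_A(I+Q)^{-1}$. Hence
$$\min_{j\in A}\|\Theta^\top e_j\|_2\ge\frac{\Psi_{\min}}{1+\delta},\qquad \|V^*-\Theta\|_F\le\lambda\sqrt s\,\tau.\tag{3.1}$$
No relevant variable is lost if $\Psi_{\min}>(1+\delta)\lambda\sqrt s\,\tau$, which is condition (3.5) of [5]. In a finite sample, the signal must exceed the noise as well as this bias.

## 4 Consistent Selection by MGSDA

The assumptions of [5] are as follows.

**(C1)** Irrepresentability: $\|\Gamma s_A\|_{\infty,2}\le1-\alpha$ for some $\alpha\in(0,1]$.

**(C2)** Signal strength: $\Psi_{\min}\ge\lambda\sqrt s\,\tau\big\{1+K_\psi(\delta\vee1)\big(1+\sqrt{\omega k\ell/n}\big)\big\}$.

Theorem 2 of [5] asserts that (C1), (C2) and
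$$n\ge K\sigma^2\|\Sigma_{AA}^{-1}\|_2\,ksL,\qquad \lambda\ge K_\lambda(1+\delta)^{-1}\sigma\sqrt{kL/n}\tag{4.1}$$
imply $P(\widehat A=A)\ge1-\mathcal O(1/\log n)$. We call this the *printed statement*. We read it with $G,\pi,\alpha$ fixed and $K,K_\lambda,K_\psi$ sufficiently large. Even so it is false, as §5 shows.

The symbol $s_A$ has two meanings in [5]. It is $S^*$ in the population analysis and $S$ in the proof of Theorem 2. We treat both. The condition $\|\Gamma\|_\infty\le1-\alpha$ implies (C1) under either meaning.

**Theorem 1.** *Let $\alpha\in(0,1]$, and let $\kappa$ be either $\sqrt s\,\tau$ or $\|\Sigma_{AA}^{-1}\|_\infty$. Suppose that*
$$n\ge100\max\{s+G,\ \alpha^{-2}\sigma^2\tau sL\},\qquad \lambda\ge10\,\alpha^{-1}\sigma\sqrt{\rho L/n},\tag{4.2}$$
$$\Psi_{\min}\ge100(1+\delta)\lambda\kappa+10\sqrt{(1+\delta)\omega k\ell/n}.\tag{4.3}$$
*Then, outside an event of probability at most $3/\log n+(2G+3)e^{-n\pi_{\min}/81}$, the inequality $\|\Gamma S\|_{\infty,2}\le1-\alpha$ implies that $\widehat V$ is unique and $\widehat A=A$.*

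The choice $\kappa=\sqrt s\,\tau$ corresponds to (C2). Theorem 1 then asks more than the printed statement in three places, and the argument of [5] needs each of them.

1. The proof of Theorem 6 in [5] ends by requiring $\lambda\gtrsim\alpha^{-1}\sigma\sqrt{kL/n}$, without the factor $(1+\delta)^{-1}$ of (4.1). Our requirement is weaker than that one, because $\rho\le k$.
2. The last term of (4.3) is the additive error obtained in the proof of Lemma 7 in [5]. The final display of that proof treats it as a relative error, which is not valid for small signals.
3. The control of $W_{AA}^{-1}$ in [5] requires $n\gtrsim s+G$. This does not follow from (4.1) when $\sigma$ is small.

The printed statement is recovered as follows.

**Corollary 2.** *Fix $G,\pi,\alpha$ and $\Lambda\ge1$, and allow all constants to depend on these only. Suppose that $\sigma^2\tau\ge1/\Lambda$.*

*(a) The printed statement holds with $s_A=S$ when the factor $(1+\delta)^{-1}$ is deleted from (4.1).*

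*(b) If $\|\Gamma\|_{\infty,2}\le\Lambda$, the same is true with $s_A=S^*$.*

*(c) If $\delta\le\Lambda$, then (a) and (b) hold with (4.1) unchanged.*

The second choice of $\kappa$ is not needed for Corollary 2. We include it because it preserves the $s\log p$ scaling after $\lambda$ is corrected. To see this, let $\Sigma=I$ and $s\ge G$, so that $\tau=1$ and $s\Psi_{\min}^2\le k\delta$. With $\kappa=\sqrt s$, conditions (4.2) and (4.3) force $n\ge s^2L$. With $\kappa=1$ and $G$ fixed, they can be met with $n\asymp s\log(p\log n)$ whenever $\Psi_{\min}\asymp1$ and all eigenvalues of $Q$ are of order $s$. The uncorrelated design simulated in [5] is of this kind.

For $G=2$ we have $\rho=(1+\delta)^{-1}$. Our tuning parameter and noise term then have the same order as those of [6].

### 4.1 Outline of the proof

Define
$$\zeta_j=\begin{cases}\mathbf X_j-\mathbf X_Ab_j,& j\notin A,\quad\text{where } b_j=\Sigma_{AA}^{-1}\Sigma_{Aj};\\[2pt] \mathbf X_Aa_j-\mathbf Y\bar\psi_j,& j\in A,\quad\text{where } a_j=\Sigma_{AA}^{-1}e_j,\ \ \bar\psi_j=\bar\Delta_A^\top a_j.\end{cases}$$

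**Lemma 3.** *Condition on the labels, with no group empty. For every $j$, the vector $\zeta_j$ is independent of $\mathbf X_{A\setminus\{j\}}$. Its entries are independent centered Gaussians with variances in $[\nu_j/n,\nu_j/m]$, where $\nu_j=\sigma_{jj\cdot A}$ for $j\notin A$ and $\nu_j=(\Sigma_{AA}^{-1})_{jj}$ for $j\in A$.*

The other sample quantities are needed only up to constant factors.

**Lemma 4.** *If $n\ge100(s+G)$, there is an event $\mathcal E$ of probability at least $1-(2G+3)e^{-n\pi_{\min}/81}$ on which no group is empty and*
$$W_{AA}\preceq2\Sigma_{AA},\qquad \widehat T\succeq T/6,\qquad \min_{j\in A}\|\bar\psi_j\|_2\ge0.8\,\Psi_{\min},$$
$$\|I+\widehat Q\|_2\le6(1+\delta),\qquad \operatorname{Tr}\{(I+\widehat Q)^{-1}\}\le6\rho.$$

These two lemmas yield the two halves of Theorem 1.

**Proposition 5.** *Assume (4.2) and (4.3). On $\mathcal E$, outside an event of probability at most $\sqrt2/\log n$, every row of $\widetilde V$ is nonzero.*

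**Proposition 6.** *Assume (4.2). On $\mathcal E$, outside an event of probability at most $\sqrt2/\log n$, we have $\|R^\top\zeta_j\|_2<\alpha\lambda$ for all $j\notin A$.*

Proposition 6 verifies the optimality conditions outside $A$, because (2.3) gives
$$R^\top\mathbf X_j=\lambda S^\top b_j+R^\top\zeta_j,\qquad j\notin A.\tag{4.4}$$

## 5 Counterexamples

Fix any positive $K,K_\lambda,K_\psi$, take equal group probabilities, and let $p=2n$. For large $n$, each example satisfies (4.1), (C2), and (C1) with $\alpha=1$. Each violates just one of the three bounds in Corollary 2. In the first two, $\Gamma=0$, so the meaning of $s_A$ is immaterial.

Note that $\widehat A=A$ forces $\widehat V_A=\widetilde V$. It therefore forces all rows of $\widetilde V$ to be nonzero and $\|R^\top\mathbf X_j\|_2\le\lambda$ for $j\notin A$.

**Example 1: large $\delta$.** Let $G=2$, $\Sigma=I$ and $\Delta=(n,n,0,\dots,0)^\top$. Then $\sigma=\tau=1$ and $\delta=2n^2$. Take $\lambda=K_\lambda(1+\delta)^{-1}\sqrt{L/n}$. The right side of (C2) tends to zero, so (C2) holds.

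Given the labels and $\mathbf X_A$, the variable $R^\top\mathbf X_3=R^\top\zeta_3$ is centered Gaussian with variance at least $\|R\|_2^2/n$. By (2.5) and Lemma 4, this is at least $\{6n(1+\delta)\}^{-1}$ with probability tending to one. Since $\lambda^2n(1+\delta)\to0$, we get $P(\widehat A=A)\to0$.

**Example 2: small $\sigma^2\tau$.** Let $G=2$, $\Sigma=\operatorname{diag}(1,n^{-2},\dots,n^{-2})$ and $\Delta=n^{-1/2}e_1$. Take $\lambda=cn^{-1/2}$ with $c=(1+2K_\psi)^{-1}$. The right side of (C2) is at most $\lambda(1+2K_\psi)=\Psi_{\min}$, and (4.1) holds because $\sigma=1/n$.

The scalar $\widetilde V$ vanishes when $|D_A|\le\lambda$, and $\sqrt nD_A$ converges in law to $\mathcal N(1,1)$. Hence
$$\liminf_n P(\widehat A\ne A)\ge P(|\mathcal N(1,1)|\le c)>0.$$

**Example 3: large $\Gamma$, with $s_A=S^*$.** Let $G=3$, $A=\{1,2,3\}$ and $\Sigma_{AA}=I$, and let $\Delta_A$ have rows $(1,0),(1,0),(0,1)$. Let the fourth variable be $\gamma$ times the difference of the first two, plus independent standard Gaussian noise. All further variables are independent standard Gaussian noise. Then $\sigma=\tau=1$ and $\delta=2$. Take $\lambda=K_\lambda\sqrt{2L/n}$. The first two rows of $S^*$ agree by symmetry, so $\Gamma S^*=0$. Thus the hypotheses hold for large $n$, uniformly in $\gamma$.

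Almost surely, either $\widetilde V$ has a zero row or $S^\top(e_1-e_2)\neq0$. Indeed, for fixed $\widehat T$, the matrix $D_A=\widehat T\widetilde V+\lambda S$ is a smooth function of $\widetilde V$ on the set where no row vanishes. This function maps the null set where the first two rows are parallel to a null set. Since $(\widehat T,D_A)$ has a joint density, Fubini's theorem gives the claim.

By (4.4), success requires $\|\lambda\gamma S^\top(e_1-e_2)+R^\top\zeta_4\|_2\le\lambda$. The law of $(\widetilde V,S,R,\zeta_4)$ does not depend on $\gamma$. So for each large $n$, $P(\widehat A=A)\to0$ as $\gamma\to\infty$.

## 6 Discussion

Exact selection requires the relevant rows of the estimator to be nonzero, which is less than estimating them accurately. A row that vanishes leaves a fit that does not use the corresponding variable, so conditioning applies to it just as it does to an irrelevant variable. For this reason constant-factor bounds suffice in Theorem 1. The theorem also allows $G$ to grow, provided $n\pi_{\min}$ is large compared with $\log G$. We have not optimized the numerical constants.

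## 7 Technical Proofs

### 7.1 Proof of Theorem 1

We use one tail bound. Let $\zeta$ have independent centered Gaussian entries with variances at most $v$, and let the matrix $F$ be independent of $\zeta$. Then
$$P\big(\|F^\top\zeta\|_2^2>4tv\|F\|_F^2\big)\le\sqrt2\,e^{-t}.\tag{7.1}$$
Indeed, given $F\ne0$, the ratio $\xi=\|F^\top\zeta\|_2^2/(v\|F\|_F^2)$ is a combination of $\chi_1^2$ variables with nonnegative weights of sum at most one. Convexity gives $\mathbb Ee^{\xi/4}\le\mathbb Ee^{\chi_1^2/4}=\sqrt2$, and Markov's inequality gives (7.1).

We apply (7.1) conditionally on the labels, and only afterwards intersect with $\mathcal E$. Note that $24/m\le25/n$ under (4.2).

*Proof of Proposition 5.* Fix $j\in A$ and put $B=A\setminus\{j\}$. We construct below a matrix $F$, depending only on $\mathbf X_B$, such that
$$F^\top\mathbf Y=I,\qquad F^\top F\preceq I+\widehat Q,\tag{7.2}$$
and such that, on $\mathcal E$,
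$$\widetilde v_j=0\quad\Longrightarrow\quad\|F^\top\mathbf X_Aa_j\|_2\le72(1+\delta)\lambda\kappa.\tag{7.3}$$
This suffices. By (7.2), $F^\top\mathbf X_Aa_j=\bar\psi_j+F^\top\zeta_j$, and $\|F\|_F^2\le6k(1+\delta)$ on $\mathcal E$. Apply Lemma 3 and (7.1) with $t=\ell$. On $\mathcal E$, outside an event of probability at most $\sqrt2/(s\log n)$,
$$\|F^\top\mathbf X_Aa_j\|_2\ge0.8\,\Psi_{\min}-5\sqrt{(1+\delta)\omega k\ell/n}\ge80(1+\delta)\lambda\kappa.$$
So $\widetilde v_j\ne0$, and a union bound over $j\in A$ gives the proposition.

*Construction for $\kappa=\sqrt s\,\tau$.* As in partitioned regression, take
$$F=\begin{pmatrix}-U_BW_{BB}^{-1}D_B\\ I\end{pmatrix},$$
with $F=\mathbf Y$ if $B$ is empty. Then $F^\top\mathbf Y=I$ and $F^\top F=I+D_B^\top W_{BB}^{-1}D_B$. The maximum of $2x^\top D_Ay-x^\top W_{AA}x$ is $y^\top\widehat Qy$ over all $x$, and is $y^\top D_B^\top W_{BB}^{-1}D_By$ over $x$ with $x_j=0$. This proves (7.2).

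The matrix $F^\top\mathbf X_A=D_A^\top-D_B^\top W_{BB}^{-1}W_{BA}$ vanishes outside column $j$, and it maps $W_{AA}^{-1}e_j$ to $D_A^\top W_{AA}^{-1}e_j$. Therefore
$$F^\top\mathbf X_Aa_j=\frac{(\Sigma_{AA}^{-1})_{jj}}{(W_{AA}^{-1})_{jj}}\;D_A^\top W_{AA}^{-1}e_j.$$
On $\mathcal E$ the fraction is at most 2. If $\widetilde v_j=0$, then (2.4) gives $D_A^\top W_{AA}^{-1}e_j=\lambda(I+\widehat Q)S^\top\widehat T^{-1}e_j$. On $\mathcal E$ this has norm at most $36(1+\delta)\lambda\sqrt s\,\tau$, which proves (7.3).

*Construction for $\kappa=\|\Sigma_{AA}^{-1}\|_\infty$.* Minimize (2.2) using only the variables in $B$. Let $u_i^\top$ be the rows of the solution, and let $R_0$ be its residual. The optimality conditions and (2.5) give
$$M:=\mathbf Y^\top R_0=R_0^\top R_0+\lambda\sum_{i:\,u_i\ne0}\frac{u_iu_i^\top}{\|u_i\|_2}\succeq R_0^\top R_0\succeq(I+\widehat Q)^{-1}.$$
Thus $M$ is symmetric and positive definite. The matrix $F=R_0M^{-1}$ satisfies $F^\top\mathbf Y=I$ and $F^\top F\preceq M^{-1}\preceq I+\widehat Q$. If $\widetilde v_j=0$, then $R_0=R$, so (2.3) gives $F^\top\mathbf X_Aa_j=\lambda M^{-1}S^\top a_j$. On $\mathcal E$ this has norm at most $6(1+\delta)\lambda\|a_j\|_1$, which proves (7.3). □

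*Proof of Proposition 6.* Let $\Pi$ be the orthogonal projection onto the column space of $\mathbf X_A$. By (2.3), $R=(I-\Pi)\mathbf Y+\lambda\mathbf X_A\widehat T^{-1}S$, and the two terms are orthogonal. By (2.5), on $\mathcal E$,
$$\|R\|_F^2=\operatorname{Tr}\{(I+\widehat Q)^{-1}\}+\lambda^2\operatorname{Tr}(S^\top\widehat T^{-1}S)\le6(\rho+\lambda^2s\tau).$$
Since $R$ depends only on $\mathbf X_A$, Lemma 3 lets us apply (7.1) with $F=R$ and $t=L$ to each $j\notin A$. On $\mathcal E$, outside an event of probability at most $\sqrt2/\log n$,
$$\max_{j\notin A}\|R^\top\zeta_j\|_2^2\le\frac{25\sigma^2L}{n}(\rho+\lambda^2s\tau)\le\frac{\alpha^2\lambda^2}4+\frac{\alpha^2\lambda^2}4,$$
where the last step is (4.2). □

*Proof of Theorem 1.* The conclusions of Lemma 4 and of both propositions hold together with the stated probability. Suppose also that $\|\Gamma S\|_{\infty,2}\le1-\alpha$. Then (4.4) gives $\|R^\top\mathbf X_j\|_2<\lambda$ for all $j\notin A$. Together with (2.3), this shows that $\widetilde V$, padded with zero rows, minimizes (2.2).

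The loss is strictly convex in $\mathbf XV$, so every minimizer has residual $R$. The strict inequalities then force every minimizer to vanish outside $A$, and $\widehat T\succ0$ gives uniqueness. By Proposition 5, $\widehat A=A$. □

### 7.2 Proof of Corollary 2

(a) Take $K\ge300\Lambda/\alpha^2$, $K_\lambda\ge10/\alpha$ and $K_\psi\ge200+20\sqrt\Lambda$. By (2.1), $n\ge K\sigma^2\tau ksL\ge KksL/\Lambda$. Since $s+G\le3sk$ and $\rho\le k$, condition (4.2) holds. Put $\eta=\lambda\sqrt s\,\tau$. Condition (C2) and the bound on $\lambda$ give
$$\Psi_{\min}\ge\tfrac12K_\psi(1+\delta)\eta,\qquad \sqrt{\tau ksL/n}\le\sqrt\Lambda\,\eta.\tag{7.4}$$
By (2.1) and (7.4), $\sqrt{(1+\delta)\omega k\ell/n}\le\sqrt\Lambda(1+\delta)\eta$. So (4.3) holds with $\kappa=\sqrt s\,\tau$, and Theorem 1 applies.

(b) After enlarging the constants, Theorem 1 applies with $\alpha/2$ in place of $\alpha$. It therefore suffices to show that $\|S-S^*\|_F\le\alpha/(2\Lambda)$ with probability $1-\mathcal O(1/\log n)$. Implied constants below depend only on $G,\pi,\Lambda$.

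Let $\epsilon^2=30ksL/(n\pi_{\min})$, so that $\epsilon\le1/3$ for large $K$. The event $\mathcal E(\epsilon)\subseteq\mathcal E$ of Lemma 7 below has probability $1-\mathcal O(1/\log n)$, and we work on it.

The map $C$ is smooth, and the columns of each $C(w)$ form a basis of the vectors with zero sum. Hence $\bar\Delta-\Delta=\Delta H$ with $\|H\|_2=\mathcal O(\epsilon)$. Using $\Sigma_{AA}\preceq T$ and $\|T^{-1/2}\Delta_A\|_2\le1$, we obtain in turn
$$\|T^{-1/2}(D_A-\Delta_A)\|_2=\mathcal O(\epsilon),\qquad \|T^{-1/2}(\widehat T-T)T^{-1/2}\|_2=\mathcal O(\epsilon).$$
By (2.4),
$$\widetilde V-\Theta=\widehat T^{-1}\{(D_A-\Delta_A)-(\widehat T-T)\Theta\}-\lambda\widehat T^{-1}S.$$
Here $\|\widehat T^{-1}T^{1/2}\|_2\le6\sqrt\tau$ and $\|T^{1/2}\Theta\|_2\le1$. So (7.4) gives $\|\widetilde V-\Theta\|_F\le\mathcal O(\sqrt\tau\epsilon)+6\eta=\mathcal O(\eta)$. By (3.1) and (7.4), $\|V^*-\Theta\|_F\le\eta$, and each row of $\Theta$ has norm at least $K_\psi\eta/2$.

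If $z$ is a subgradient of $\|\cdot\|_2$ at $v$ and $\theta\ne0$, the triangle inequality gives $\|z-\theta/\|\theta\|_2\|_2\le2\|v-\theta\|_2/\|\theta\|_2$. Applying this row by row to $\widetilde V$ and to $V^*$ yields $\|S-S^*\|_F=\mathcal O(1/K_\psi)$. A large $K_\psi$ completes the proof.

(c) Multiply $K_\lambda$ by $1+\Lambda$. □

### 7.3 Auxiliary Results

The columns of $C(w)$ sum to zero, and direct computation gives $C(w)^\top\operatorname{diag}(w)^{-1}C(w)=I$; compare [4, Proposition 1] and [3, Lemma 2]. So the columns of $\operatorname{diag}(w)^{-1/2}C(w)$ complete the vector $(\sqrt{w_g})_g$ to an orthonormal basis. It follows that $C(w)C(w)^\top=\operatorname{diag}(w)-ww^\top$, and hence
$$\|C(w)^\top\mu^\top x\|_2^2=\min_{c\in\mathbb R}\sum_gw_g(\mu_g^\top x-c)^2.\tag{7.5}$$

*Proof of Lemma 3.* The group means are independent $\mathcal N(\mu_g,\Sigma/n_g)$ vectors and are independent of the within-group contrasts. By the orthonormality above, $Z=\mathbf X-\mathbf Y\bar\Delta^\top$ has independent rows. The first $m$ have law $\mathcal N(0,\Sigma/m)$ and the last $k$ have law $\mathcal N(0,\Sigma/n)$.

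For $j\in A$, we have $\zeta_j=Z_Aa_j$. For $j\notin A$, the relation $\Delta=\Sigma\Psi$ gives $e_j^\top\Delta=b_j^\top\Delta_A$. By (7.5), $\Delta^\top$ and $\bar\Delta^\top$ have the same kernel, so $\zeta_j=Z_j-Z_Ab_j$. In both cases $\zeta_j$ has the stated variances and is uncorrelated with $Z_{A\setminus\{j\}}$. Joint normality gives independence. □

Write $\|x\|_\Sigma^2=x^\top\Sigma_{AA}x$. Let $\mathcal E(\epsilon)$ be the event that, for all $g$ and all $x\in\mathbb R^s$,
$$|\widehat\pi_g/\pi_g-1|\le\epsilon,\qquad \big|\|U_Ax\|_2-\|x\|_\Sigma\big|\le\epsilon\|x\|_\Sigma,\qquad \|(D_A-\bar\Delta_A)^\top x\|_2\le\epsilon\|x\|_\Sigma.$$

**Lemma 7.** *If $0<\epsilon\le1/3$ and $n\epsilon^2\ge10(s+G)$, then $P(\mathcal E(\epsilon))\ge1-(2G+3)e^{-n\pi_{\min}\epsilon^2/9}$.*

*Proof.* By the binomial Chernoff bound, the first condition fails with probability at most $2Ge^{-n\pi_{\min}\epsilon^2/3}$.

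For the others we use [2, Theorem II.13]. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+u$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-u$ fails with probability at most $e^{-u^2/2}$.

Given the labels, $\sqrt m\,U_A\Sigma_{AA}^{-1/2}$ and $\sqrt n\,(D_A-\bar\Delta_A)^\top\Sigma_{AA}^{-1/2}$ are standard Gaussian matrices of sizes $m\times s$ and $k\times s$. The hypotheses give $m\ge8n/9$ and $\sqrt s+\sqrt k\le\epsilon\sqrt{n/5}\le\epsilon\sqrt m/2$. With $u=\epsilon\sqrt m/2$, the last two conditions fail with probability at most $3e^{-n\epsilon^2/9}$. □

*Proof of Lemma 4.* Take $\mathcal E=\mathcal E(1/3)$, whose probability is bounded by Lemma 7. On this event $W_{AA}\preceq\frac{16}9\Sigma_{AA}$, and (7.5) gives
$$\tfrac23\Delta\Delta^\top\preceq\bar\Delta\bar\Delta^\top\preceq\tfrac43\Delta\Delta^\top.$$
In particular $\|\bar\psi_j\|_2^2\ge\frac23\Psi_{\min}^2$. Moreover, the ordered eigenvalues of $\bar Q=\bar\Delta_A^\top\Sigma_{AA}^{-1}\bar\Delta_A$ lie between $\frac23$ and $\frac43$ times those of $Q$, since $N^\top N$ and $NN^\top$ have the same nonzero eigenvalues for any matrix $N$.

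Now compare the quadratic forms
$$\widehat q(x,y)=\|U_Ax\|_2^2+\|D_A^\top x-y\|_2^2,\qquad \bar q(x,y)=\|x\|_\Sigma^2+\|\bar\Delta_A^\top x-y\|_2^2.$$
The triangle inequality gives $|\sqrt{\widehat q}-\sqrt{\bar q}|\le\frac{\sqrt2}3\|x\|_\Sigma\le\frac12\sqrt{\bar q}$, so $\bar q/4\le\widehat q\le4\bar q$. Setting $y=0$ yields $\widehat T\succeq T/6$. Minimizing over $x$, as in (2.5), yields
$$\tfrac14(I+\bar Q)^{-1}\preceq(I+\widehat Q)^{-1}\preceq4(I+\bar Q)^{-1}.$$
Together with the eigenvalue comparison, this gives both bounds on $\widehat Q$. □
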